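\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{A}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\wt}{\widetilde}
\newcommand{\Do}{\mathrm{do}}

\title{Mutual Influence in Cyclic Relational Causal Models:\\ Identification from a Single Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When related units influence each other in both directions, a connected network becomes one large feedback loop. Relational $\sigma$-separation then entails no independence, and gives no way to measure the influence. We prove that the influence is nevertheless determined by the equilibrium distribution. Suppose that each unit responds to its neighbors through a shared smooth, contractive and strictly monotone mechanism, with independent noise of arbitrary dimension. On a regular tree of degree at least three, the observational law determines every interventional law. The theorem holds for all such mechanisms, with no exceptional set. It needs no faithfulness, additive noise, covariates, instruments or repeated measurements. It yields consistent nonparametric estimation from one snapshot of one large sparse network. Under $\sigma$-faithfulness, we obtain identification from one tree-like patch in an otherwise arbitrary skeleton, and we treat feedback between different entity classes. We also show that identification always fails on cliques and can fail when two classes influence each other in opposite directions.
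\end{abstract}

\noindent\textbf{Keywords:} Identification, Cycles, Relational Causal Model, Peer Effects

\section{Introduction}

Friends adjust their habits to one another, and users react to online content whose popularity they themselves create. Often the adjustment is never recorded, and an analyst sees only the state in which it settled. \citet{ahsan22} describe such systems by relational causal models (RCMs) with cycles, and introduce relational $\sigma$-separation to read off their conditional independences. They present this as a step toward reasoning about contagion and learning models of mutual influence from data.

Conditional independence cannot complete that step. If every relationship carries influence both ways, the ground graph of a connected network is strongly connected, and no two of its nodes are $\sigma$-separated by any set. Regression does not help either. The values of a unit's neighbors already contain their responses to that unit, so conditioning on them differs from setting them. This is a nonparametric form of the reflection problem of \citet{manski93}.

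Consider a population in which every person $v$ has three friends $a,b,c$, and
\[
X_v=f(X_a,X_b,X_c,\epsilon_v).
\]
Neither $f$ nor the distribution of the noise $\epsilon_v$ is known. The noise can encode how susceptible $v$ is and which friend $v$ listens to most. We observe the network and one number per person. If the network has few short cycles, almost all people also occupy locally identical positions, so there is no exogenous variation to exploit. Can we tell what would happen to $X_v$ if the friends' values were set by intervention?

We show that we can. Our main result, Theorem~\ref{thm:main}, says that on a regular tree of degree at least three, two smooth, contractive, strictly monotone shared mechanisms with the same equilibrium law have the same interventional laws. The statement is global and has no exceptions. This matters in relational models, because shared and symmetric mechanisms, and standard aggregators such as the mean, are far from generic. Theorem~\ref{thm:snapshot} deduces consistent estimation from a single snapshot. Theorem~\ref{thm:active} treats fixed, irregular skeletons under the $\sigma$-faithfulness assumption of \citet{ahsan22}, including their feedback loop between users and posts.

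The proof turns on whether the loop creates dependences that $d$-separation would rule out. If it does, they force two observationally equivalent models to differ only by factors attached to edges, and sharing and stability force those factors to equal one. If it does not, the structural equations turn out to be belief propagation equations, which we identify by a separate argument.

\section{Related Work}

Relational $d$-separation is due to \citet{maier13}, and \citet{lee15} examine the limits of its lifted representation. \citet{ahsan22,ahsan23} extend representation and constraint-based discovery to cyclic RCMs. These works concern conditional independence and do not identify mechanisms inside a loop. We use the model class of \citet{ahsan22} but none of their theorems. \citet{ejaz26} give identification criteria for relational structural causal models whose ground models are acyclic. Chain graph approaches \citep{lauritzen02,ogburn20,tchetgen21} also address equilibrium network data. They postulate that setting a unit's neighbors is equivalent to conditioning on them, which fails for the simultaneous equations studied here.

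For propositional models, \citet{spirtes95} traces the failure of $d$-separation under nonlinear feedback to a Jacobian determinant. \citet{forre17} and \citet{bongers21} develop $\sigma$-separation and the theory of cyclic structural causal models. Observational identification has been studied for linear models \citep{lacerda08,linear26} and, generically, for two variables with additive Gaussian noise \citep{mooij11}. \citet{ni26} surveys the area.

The closest results are in econometrics. Linear peer effects are identified from covariates of indirect neighbors \citep{bramoulle09} or from variance restrictions \citep{graham08,rose17}. Our theorem is a nonparametric counterpart of the second approach. \citet{boucher24} study a parametric family of nonlinear social norms. Nonparametric results use excluded regressors \citep{matzkin08,berry18}, instruments with additive errors and a completeness condition \citep{tchuente26}, or a randomized experiment \citep{menzel25}. We need none of these, but we rely on the absence of latent confounding, including latent homophily \citep{shalizi11}.

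Several of our tools are classical. The determinant recursion on trees is that of \citet{heilmann72}, and replacing a branch by a single node is the cavity method \citep{mezard09}. Taking mixed derivatives of a log-density is standard for additive and post-nonlinear noise models \citep{hoyer09,zhang09}.

\section{Preliminaries}

This section fixes the model and collects basic facts about its equilibria.

\subsection{Relational Causal Models with Mutual Influence}

We consider RCMs in which every entity has one real attribute, which depends on the attributes of directly related entities. A relationship may join two classes, as with users and posts, or one class to itself, as with friendship. A \emph{skeleton} is then a simple graph, whose vertices we call \emph{units}. Skeletons have bounded degree and may be countably infinite. With $N(v)$ the set of neighbors of $v$, the ground equations are
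\begin{equation}\label{eq:model}
X_v=f^v(X_{N(v)},\epsilon_v),
\end{equation}
where $\epsilon_v$ takes values in an arbitrary measurable space.

\begin{definition}[Kernel]
The kernel of $v$ is $F^v(x\mid y)=\Prb(f^v(y,\epsilon_v)\le x)$. It is the distribution function of $X_v$ under $\Do(X_{N(v)}=y)$.
\end{definition}

When the unit is clear we write $F$ for its kernel and $F_x,F_j,F_{jk}$ for partial derivatives in $x,y_j,y_k$. We put $B_j=-F_j/F_x$.

\begin{definition}[Homogeneous model]
A model is homogeneous if units of the same degree have the same mechanism and noise distribution, and every kernel is symmetric in $y$.
\end{definition}

This is what relational templating imposes for one entity class and one symmetric relationship. We use three assumptions.

\begin{assumption}\label{a:ind}
There is no unobserved confounding: given the skeleton, the $\epsilon_v$ are independent.
\end{assumption}

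\begin{assumption}\label{a:stable}
The model is stable and smooth. For some $\rho<1$, every $f^v(\cdot,e)$ is $\rho$-Lipschitz in the maximum norm. For every $p\ge1$, $\sup_v\E|f^v(0,\epsilon_v)|^p<\infty$. Each kernel is $C^\infty$, and its density $F_x$ is positive and bounded.
\end{assumption}

\begin{assumption}\label{a:mono}
Influence is strictly monotone: no derivative $F^v_j$ has a zero.
\end{assumption}

The sign of $B_j$ is the \emph{direction} of the influence of neighbor $j$. It may be positive or negative, and it is not assumed known. A\ref{a:stable} implies $\sum_j|B_j|\le\rho$.

\subsection{Equilibria}

Start from $X^0=0$ and iterate $X_v^{n+1}=f^v(X^n_{N(v)},\epsilon_v)$. The limit is the \emph{equilibrium}. An intervention replaces some mechanisms by constants. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lem:eq}
Assume A\ref{a:ind} and A\ref{a:stable}, where the kernels need only be $C^1$.
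\begin{enumerate}
\item[(a)] The iteration converges almost surely to a solution $X$ of \eqref{eq:model}, and $\E|X_v-X_v^n|\le C\theta^n$. The constants $C$ and $\theta<1$ depend only on $\rho$, the maximum degree and the moment bounds.
\item[(b)] Let $Y(t)$ be the values of the neighbors of $v$ under $\Do(X_v=t)$. Then
\begin{equation}\label{eq:oneunit}
\Prb\big(X_v\le t\mid(\epsilon_w)_{w\ne v}\big)=F^v(t\mid Y(t)).
\end{equation}
\item[(c)] The observational and interventional laws depend only on the kernels. The variables $F^v(X_v\mid X_{N(v)})$ are independent and uniform on $(0,1)$. On a finite skeleton, $X$ has the positive continuous density $p=\det(\partial F^v/\partial x_w)_{v,w}$.
\end{enumerate}
\end{lemma}

Identifying all interventional laws therefore amounts to identifying the kernels.

\subsection{$\sigma$-separation and $\sigma$-faithfulness}

We need only one fact about $\sigma$-separation \citep{forre17}. A directed path inside a strongly connected component is not $\sigma$-blocked by any set that omits its endpoints. A distribution is \emph{$\sigma$-faithful} if each of its conditional independences is a $\sigma$-separation. Under A\ref{a:mono}, $\sigma$-faithfulness thus implies that two units in the same component of the skeleton are dependent given any set of other units.

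\subsection{Branches}

Let $ab$ be a bridge, that is, an edge on no cycle of the skeleton. The \emph{branch} $(a,b)$ is the component of $a$ once this edge is deleted. Put
\[
G^{ab}(x\mid y)=\Prb(X_a\le x\mid\Do(X_b=y)).
\]

\begin{lemma}\label{lem:branch}
Assume A\ref{a:ind} and A\ref{a:stable}, and let $G=G^{ab}$.
\begin{enumerate}
\item[(a)] $G$ is $C^1$, $G_x$ is positive and bounded, and $|G_y|\le\rho G_x$. If $F^a_b$ has no zero, then $G_y$ has the same strict sign.
\item[(b)] Replacing the branch by a single unit $a$ with kernel $G$ preserves the joint law of $X_a$ and the units outside the branch.
\item[(c)] If the influences of $a$ on $b$ and of $b$ on $a$ are strictly monotone with the same direction, this direction is the sign of $\operatorname{Cov}(\arctan X_a,\arctan X_b)$.
\end{enumerate}
\end{lemma}

By (a), each level set of $G$ is a graph $x=Q(y)$ over $\R$ with $|Q'|\le\rho$. It crosses the diagonal exactly once, and $t\mapsto G(t\mid t)$ is an increasing bijection onto $(0,1)$. The level sets of a kernel are likewise graphs over the neighbors' values, hence connected.

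A tilde will always mark a second model with the same observational law. By Lemmas~\ref{lem:eq}(c) and \ref{lem:branch}(b), both $G(X_a\mid X_b)$ and $\wt G(X_a\mid X_b)$ are uniform. This gives a fact that we use repeatedly.
\begin{quote}
\textbf{(U)} The difference $\wt G-G$ cannot have one strict sign almost everywhere. If $\wt G$ is an increasing function of $G$, then $\wt G=G$. The same holds for $F$ and $\wt F$.
\end{quote}

Now let the skeleton be a finite tree with $C^1$ kernels. Let $D^{ab}>0$ be the density of the branch $(a,b)$ under $\Do(X_b=x_b)$. Let $r^{ab}$ be the derivative of $x_a$ with respect to $x_b$ when the values of all kernels in the branch are held fixed. Both are continuous functions of $x_a$, $x_b$ and the remaining variables $z$ of the branch. Write $F=F^a$ and let $j$ range over $N(a)$. Implicit differentiation and a Schur complement in Lemma~\ref{lem:eq}(c) give
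\begin{gather}
r^{ab}=\frac{B_b}{1-\sum_{j\ne b}B_jr^{ja}},\qquad
D^{ab}=\Big(F_x+\sum_{j\ne b}F_jr^{ja}\Big)\prod_{j\ne b}D^{ja},\qquad
D^{ab}r^{ab}=-F_b\prod_{j\ne b}D^{ja},\label{eq:rec}\\
p=\Big(F_x+\sum_jF_jr^{ja}\Big)\prod_jD^{ja}=D^{ab}D^{ba}(1-r^{ab}r^{ba}).\label{eq:dens}
\end{gather}
The branches $(j,a)$, $j\ne b$, have joint density $\prod_{j\ne b}D^{ja}$ under $\Do(X_a=x)$. So formula \eqref{eq:Gder} in the Appendix becomes
\begin{equation}\label{eq:int}
G^{ab}_x=\int D^{ab}\,dz,\qquad G^{ab}_y=-\int D^{ab}r^{ab}\,dz .
\end{equation}

\section{Identification in Relational Systems With Cycles}

Our goal is the following theorem, whose proof is completed in Section~\ref{sec:inactive}.

\begin{theorem}\label{thm:main}
Let $d\ge3$, and let $\M$ and $\wt\M$ be homogeneous models satisfying A\ref{a:ind}--A\ref{a:mono}. Suppose that their equilibria on the infinite $d$-regular tree have the same law on a ball of radius five. Then they have the same kernel for degree $d$.
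\end{theorem}

\subsection{Active Models}

We begin with an arbitrary skeleton and do not assume homogeneity.

\begin{definition}[Tree-like unit]
A unit $v$ is tree-like if $v$ and its neighbors have degree at least three, and every unit within distance three of $v$ has degree at least two and lies on no cycle of the skeleton.
\end{definition}

Let $\mathcal C$ be a finite connected set of tree-like units. The units within distance four of $\mathcal C$ form a tree $T$. Using Lemma~\ref{lem:branch}(b), we replace the outward branch at each unit at distance four by a single unit. This preserves the law on $T$ and A\ref{a:mono}, and the new kernels are $C^1$. From now on $p$, $D$ and $r$ refer to this finite model.

\begin{definition}[Activity]
We call $r^{ab}$ \emph{active at} $(s,t)$ if it is a nonconstant function of $z$ when $(x_a,x_b)=(s,t)$. The model is \emph{active around} $\mathcal C$ if, for every path $v,a,c,b$ with $v\in\mathcal C$, the function $r^{bc}$ is active at some point.
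\end{definition}

We call $F$ a \emph{sum kernel} if $F(x\mid y)=\Phi(x,s)$ with $s=\sum_jw_jy_j$ and nonzero weights $w_j$. This covers mean and sum aggregators with any response function and any noise.

\begin{lemma}\label{lem:active}
Under A\ref{a:ind}--A\ref{a:mono}, the model is active around $\mathcal C$ if its equilibrium is $\sigma$-faithful. It is also active if every kernel is a sum kernel for which $\Phi_s/\Phi_x$ depends on $s$.
\end{lemma}

\begin{proof}
Suppose that $r^{bc}$ depends only on $(x_b,x_c)$. In \eqref{eq:dens} at $c$, the variables $z$ of the branch $(b,c)$ then occur only in the factor $D^{bc}$. So they are independent of $X_v$ given $c$ and its neighbors. There is at least one such variable, which contradicts $\sigma$-faithfulness.

If $b$ has a sum kernel, fix the variables beyond $N(b)$. The first equation in \eqref{eq:rec} shows that $\Phi_x/\Phi_s$ is a sum of functions of $(x,y_j)$. It is therefore affine in $s\in\R$. It has no zero, so it is constant in $s$.
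\end{proof}

The next proposition reduces the difference between two equivalent models to functions of two variables.

\begin{proposition}\label{prop:edge}
Let $\M$ satisfy A\ref{a:ind}--A\ref{a:mono} and be active around $\mathcal C$. Let $\wt\M$ satisfy A\ref{a:ind} and A\ref{a:stable} and have the same law on $T$. Then for both orientations $ab$ of each edge that meets $\mathcal C$, there are continuous functions $\lambda^{ab}>0$ and $\mu^{ab}\neq0$ of $(x_a,x_b)$ such that
\begin{gather}
\lambda^{ab}(x,y)\lambda^{ba}(y,x)=1=\mu^{ab}(x,y)\mu^{ba}(y,x),\label{eq:anti}\\
\wt G^{ab}_x=\lambda^{ab}G^{ab}_x,\qquad \wt G^{ab}_y=\lambda^{ab}\mu^{ab}G^{ab}_y.\label{eq:Ggauge}
\end{gather}
At each $v\in\mathcal C$, with $\Lambda=\prod_j\lambda^{vj}(x,y_j)$ and $\mu_j=\mu^{vj}(x,y_j)$,
\begin{equation}\label{eq:Fgauge}
\wt F_x=\Lambda F_x,\qquad \wt F_j=\Lambda\mu_jF_j .
\end{equation}
\end{proposition}

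\begin{proof}
\textbf{Activity spreads.} By \eqref{eq:rec} and A\ref{a:mono}, if $r^{ja}$ is active at $(s,t)$ and $b\ne j$, then $r^{ab}$ is active at $(t,t')$ for every $t'$. Take a path $v,a,c$ with $v\in\mathcal C$. There is thus a value $t_c$ such that $r^{ca}$ is active at $(t_c,t)$ for all $t$. Hence $r^{av}$ is active everywhere, for every neighbor $a$ of $v$. It follows that $r^{va}$ is active everywhere too.

\textbf{Two active branches determine a third.} Fix the values of a unit $a$ and its neighbors, and suppose that $r^{1a}$ and $r^{2a}$ are active at these values. We claim that for any third neighbor, $\wt D^{3a}/D^{3a}$ does not depend on the remaining variables $z_3$ of its branch.

The positive function $L=F_x+\sum_jF_jr^{ja}$ is additive in the $z_j$. By \eqref{eq:dens}, the ratio $L/\wt L=\prod_j\wt D^{ja}/D^{ja}$ is multiplicative in them. Choose two values of $z_1$ and two of $z_2$ that change $L$ by $\delta_1\ne0$ and $\delta_2\ne0$. Denote the four values of $L$ by $L_{00},L_{01},L_{10},L_{11}$. The cross ratio
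\[
\frac{L_{00}L_{11}}{L_{01}L_{10}}=1-\frac{\delta_1\delta_2}{L_{01}L_{10}}
\]
is the same for $\wt L$. Therefore $L_{01}L_{10}/(\wt L_{01}\wt L_{10})=\delta_1\delta_2/(\wt\delta_1\wt\delta_2)$, which does not involve $z_3$. The left side is $(\wt D^{3a}/D^{3a})^2$ times a positive factor free of $z_3$. This proves the claim.

\textbf{Edges.} Let $v\in\mathcal C$ and $a\in N(v)$. Apply the claim at $v$. Apply it also at $a$, with the other neighbors $c$ of $a$ set to $t_c$. We find that $\lambda^{av}=\wt D^{av}/D^{av}$ and $\lambda^{va}=\wt D^{va}/D^{va}$ depend only on $(x_v,x_a)$. Fix these two values and put $k=\lambda^{av}\lambda^{va}$. By \eqref{eq:dens},
\[
k\,\wt r^{\,av}\wt r^{\,va}=r^{av}r^{va}+k-1 .
\]
Evaluate this at two points of each branch, chosen so that $r^{av}$ and $r^{va}$ change by $\Delta_1,\Delta_2\ne0$. The left side gives a $2\times2$ matrix of rank at most one. The right side has determinant $(k-1)\Delta_1\Delta_2$. So $k=1$ and $\wt r^{\,av}\wt r^{\,va}=r^{av}r^{va}\ne0$. The two branches have disjoint variables, so $\mu^{av}=\wt r^{\,av}/r^{av}$ and $\mu^{va}=\wt r^{\,va}/r^{va}$ depend only on $(x_v,x_a)$.

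This proves \eqref{eq:anti}, and \eqref{eq:int} gives \eqref{eq:Ggauge}. The last equation in \eqref{eq:rec} gives $\wt F_j=\Lambda\mu_jF_j$. Then $\wt F_j\wt r^{\,jv}=\Lambda F_jr^{jv}$, and \eqref{eq:dens} gives $\wt F_x=\Lambda F_x$.
\end{proof}

By \eqref{eq:Fgauge}, $\Lambda$ and $\mu_j$ are smooth. Put $S=\partial_x\log\Lambda$ and $\alpha_j=\partial_{y_j}\log\Lambda$. Note that $\alpha_j=\partial_y\log\lambda^{vj}(x,y_j)$ depends only on $(x,y_j)$. Equality of the mixed partial derivatives of $\wt F$ gives, for $k\ne l$,
\begin{align}
(\mu_k-\mu_l)F_{kl}&=\mu_l\alpha_kF_l-\mu_k\alpha_lF_k,\label{eq:I}\\
\alpha_kF_x&=(S\mu_k+\partial_x\mu_k)F_k+(\mu_k-1)F_{xk}.\label{eq:II}
\end{align}

\subsection{Identification of Active Models}

\begin{theorem}\label{thm:active}
In the setting of Proposition~\ref{prop:edge}, let $u,v\in\mathcal C$ be adjacent.
\begin{enumerate}
\item[(a)] Suppose that in each model, $u$ and $v$ share one symmetric kernel. Then $\wt F^w=F^w$ for all $w\in\mathcal C$.
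\item[(b)] Suppose that $F^u$ and $F^v$ are sum kernels. Then $\wt F^w=F^w$ for all $w\in\mathcal C$, unless $u$ and $v$ influence each other in opposite directions and $\wt\M$ reverses both directions.
\end{enumerate}
\end{theorem}

The competing model $\wt\M$ need not satisfy A\ref{a:mono}. So the theorem also excludes explanations in which some of the influences are absent. Part (b) requires no sharing. It identifies the loop between user sentiment and post engagement in \citet{ahsan22} whenever the hypotheses hold and each reinforces the other through a sum or mean.

\begin{proof}
\textbf{One edge suffices.} Suppose that $\lambda^{wk}=\mu^{wk}=1$ for some $w\in\mathcal C$ and some neighbor $k$. Then \eqref{eq:II} gives $S=0$. Both $F_x$ and $\Lambda F_x$ integrate to one in $x$, so $\Lambda=1$ and $\wt F^w=F^w$. Hence $\mu^{wj}=1$ for every $j$. By \eqref{eq:Ggauge}, $\wt G^{wj}$ is an increasing function of $G^{wj}$, and (U) gives $\lambda^{wj}=1$. By \eqref{eq:anti}, this spreads through $\mathcal C$.

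Write $\lambda=\lambda^{uv}$, $\mu=\mu^{uv}$, $G=G^{uv}$ and $A=\log\lambda$. Both partial derivatives of $A$ are smooth, since $u,v\in\mathcal C$. If $\lambda=1$, then $\wt G=G$ and $\mu=1$. So it is enough to prove $\lambda=1$.

\medskip\noindent\textbf{Part (a).} By sharing and symmetry, $\mu_j=\mu(x,y_j)$ and $\alpha_j=\alpha(x,y_j)$ with the same two functions for every edge at $u$ and at $v$. By \eqref{eq:anti},
\[
A_y(x,y)=\alpha(x,y),\qquad A_x(x,y)=-\alpha(y,x),\qquad \mu(x,y)\mu(y,x)=1 .
\]
The function $\mu$ has constant sign. If it were negative, the two models would give opposite signs to the covariance in Lemma~\ref{lem:branch}(c). So $\mu>0$ and $\mu(t,t)=1$.

The function $A(t,t)$ is constant, and $\frac{d}{dt}\wt G(t\mid t)=\lambda(t,t)\frac{d}{dt}G(t\mid t)$. Both $G(t\mid t)$ and $\wt G(t\mid t)$ increase from $0$ to $1$. Hence $\lambda=1$ and $\wt G=G$ on the diagonal.

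Put $K=\lambda(\mu-1)G_y$. By \eqref{eq:Ggauge}, this is the derivative of $\wt G$ along a level curve of $G$ parametrized by $y$. The function $Z=\wt G-\lambda G$ has $Z_x=-\lambda_xG$, which is $C^1$, and $Z_y=K-\lambda_yG$. By Schwarz's theorem, $\partial_xZ_y$ exists and equals $\partial_yZ_x$. That is,
\begin{equation}\label{eq:III}
\partial_xK=\lambda(A_yG_x-A_xG_y).
\end{equation}

\emph{Case 1: $\alpha(t_0,t_0)=0$ for some $t_0$.} At $x=y_k=t_0$, equation \eqref{eq:II} says that $S=-\partial_x\mu(t_0,t_0)$, whatever the other $y_l$ are. Differentiating in $y_l$ gives $A_{xy}(t_0,\cdot)=0$. Since $A_x(t_0,t_0)=0$,
\begin{equation}\label{eq:zero}
A_x(t_0,s)=0\quad\text{and}\quad A_y(s,t_0)=\alpha(s,t_0)=0\qquad\text{for all }s.
\end{equation}
Next, \eqref{eq:I} at $x=y_k=t_0$, $y_l=s$, with the other arguments fixed, gives
\[
A_x(s,t_0)=-\alpha(t_0,s)=(1-\mu(t_0,s))F_{kl}/F_k .
\]
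As $\mu(t_0,s)=1/\mu(s,t_0)$, this is a continuous multiple of $K(s,t_0)$. By \eqref{eq:III} and \eqref{eq:zero}, $K(\cdot,t_0)$ solves a homogeneous linear differential equation. It vanishes at $t_0$, so it vanishes everywhere. Thus $\mu(x,t_0)=1$ for all $x$.

Now \eqref{eq:I} at $y_k=t_0$, $y_l=x$ gives $\alpha(x,x)=0$ for all $x$. So \eqref{eq:zero} holds for every $t_0$. Therefore $A$ is constant, and $\lambda=1$.

\emph{Case 2: $\alpha(t,t)$ has no zero.} On the diagonal, \eqref{eq:III} reads
\[
\partial_x\mu(t,t)\,G_y=\alpha(t,t)(G_x+G_y).
\]
Stability gives $G_x+G_y>0$. Hence $\partial_x\mu(t,t)$ has one strict sign for all $t$.

Let $(x,y)$ be any point with $\mu(x,y)=1$, and put $y_k=y$ and $y_l=x$. Then $\mu_k=\mu_l=1$, so \eqref{eq:I} gives $\alpha_k/F_k=\alpha_l/F_l$. Comparing \eqref{eq:II} for $k$ and for $l$ gives
\[
\partial_x\mu(x,y)=(\partial_x\mu)(x,x).
\]
For fixed $y$, the function $\mu(\cdot,y)-1$ thus has a derivative of the same strict sign at each of its zeros. So its only zero is $x=y$, and $K$ has the sign of $\pm(x-y)$, with one choice of sign for the whole plane.

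Along each level curve of $G$, the difference $x-y$ decreases strictly and vanishes once. So either $\wt G$ has its strict maximum on every such curve at the diagonal, or it has its strict minimum there on every curve. Since $\wt G=G$ on the diagonal, $\wt G-G$ has one strict sign off the diagonal. This contradicts (U), so Case 2 does not occur.

\medskip\noindent\textbf{Part (b).} At $u$, equation \eqref{eq:I} becomes
\[
(\mu_k-\mu_l)\,\Phi_{ss}/\Phi_s=\mu_l\alpha_k/w_k-\mu_k\alpha_l/w_l .
\]
With $x,y_k,y_l$ fixed, a third neighbor moves $s$ over $\R$. The ratio $\Phi_{ss}/\Phi_s$ is not constant in $s$, since otherwise $\Phi(x,\cdot)$ would be unbounded. So $\mu_k=\mu_l$ and $\alpha_k/w_k=\alpha_l/w_l$ identically. Hence $A_y$ depends only on $x$. The same argument at $v$ shows that $A_x$ depends only on $y$. Thus $A=cxy+c_1x+c_2y+c_0$.

Suppose that $c=0$. If $c_1\ne0$, the likelihood ratio $\wt G_x/G_x$ is strictly monotone in $x$, in the same direction for all $y$. Then $\wt G-G$ has one strict sign, contradicting (U). So $\lambda$ is free of $x$, and normalization gives $\lambda=1$.

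Suppose that $c\ne0$, and write $A=c(x-x_0)(y-y_0)+c'$. We have $\int e^AG_x\,dx=1$ for all $y$, and taking $y=y_0$ gives $c'=0$. Jensen's inequality gives
\[
c\,(y-y_0)\big(\E[X_u\mid\Do(X_v=y)]-x_0\big)<0\qquad(y\ne y_0).
\]
So the influence of $v$ on $u$ has the sign of $-c$. By \eqref{eq:anti}, the same argument shows that the influence of $u$ on $v$ has the sign of $c$. Both influences are strictly monotone in $\wt\M$ by \eqref{eq:Fgauge}. Exchanging the models replaces $c$ by $-c$, so $\wt\M$ reverses both.
\end{proof}

\subsection{Identification Without Faithfulness}\label{sec:inactive}

Some models are not active, linear models among them. To treat these, consider a homogeneous model satisfying A\ref{a:ind}--A\ref{a:mono} on the $d$-regular tree, $d\ge3$. Let $\mathcal C$ consist of two adjacent units. All branches have the same kernel $G$. Put $r=-G_y/G_x$.

Suppose that the model is not active around $\mathcal C$, so that some $r^{bc}$ depends only on $(x_b,x_c)$. By \eqref{eq:rec}, each $r^{jb}$ with $j\ne c$ depends only on $(x_j,x_b)$. By \eqref{eq:int}, all these functions equal $r$. Since $F$ is symmetric, \eqref{eq:rec} yields
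\begin{equation}\label{eq:bethe}
\frac{B_k(x,y)}{r(x,y_k)}+\sum_{j\ne k}B_j(x,y)\,r(y_j,x)=1\qquad\text{for all }k,x,y .
\end{equation}

\begin{lemma}\label{lem:normal}
If \eqref{eq:bethe} holds, there exist
\begin{itemize}
\item an increasing diffeomorphism $\varphi$ of $\R$,
\item a smooth $V\colon\R\to\R$ with $0<|V'|<1$,
\item a smooth distribution function $\Phi$ on $\R$ with $\Phi'>0$, and
\item a smooth $m\colon\R^2\to\R$, onto and with $m_x>0$, that is an increasing function of $G$,
\end{itemize}
such that, with $W(x,y)=V(m(y,x))$ and $H=\varphi(x)-\sum_jW(x,y_j)$,
\begin{equation}\label{eq:normal}
\varphi(x)=m(x,y)+V(m(y,x)),\qquad F=\Phi(H).
\end{equation}
\end{lemma}

These are belief propagation equations. The message $m(x,y_1)$ that a unit sends is its noise $H$ plus the sum of $V$ over its other incoming messages.

\begin{proof}
We first show that $r$ is smooth. Put $b(x,y)=B_1(x,y,\dots,y)$, so that $|b|\le\rho/d$. By \eqref{eq:bethe},
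\[
r(x,y)=\frac{b(x,y)}{1-(d-1)b(x,y)r(y,x)} .
\]
Thus $R=\sup|r|\le\rho$ satisfies $R<1/(d-(d-1)R)$, which gives $R<1/(d-1)$. The displayed equation and its transpose form a system for $(r(x,y),r(y,x))$ with Jacobian determinant $1-(d-1)^2r(x,y)^2r(y,x)^2>0$. Since $r$ is continuous, the implicit function theorem makes it smooth.

Define $t(x,y)$ by $G(t\mid t)=G(x\mid y)$. The level curves of $G$ solve $dx/dy=r$ and cross the diagonal transversally. So $t$ is smooth, and $t(\cdot,y)$ is an increasing diffeomorphism of $\R$. Use $x$ and $\tau_j=t(y_j,x)$ as global coordinates, and write $\widehat F$ for $F$ in these coordinates. Put
\[
s(x,y)=\frac{r(x,y)}{1-r(x,y)r(y,x)} .
\]
The chain rule and \eqref{eq:bethe} give
\[
\partial_x\widehat F=F_x\Big(1-\sum_jB_jr(y_j,x)\Big)=\frac{F_xB_k}{s(x,y_k)}>0,\qquad
\partial_{\tau_k}\widehat F=-\eta(x,\tau_k)\,\partial_x\widehat F,
\]
where $\eta=s/(\partial\tau/\partial y)$ has no zero. The vector fields $\partial_{\tau_k}+\eta(x,\tau_k)\partial_x$ annihilate $\widehat F$. Their commutators are multiples of $\partial_x$ that annihilate $\widehat F$, so they vanish. This says that $\partial_x\eta/\eta$ is free of $\tau$. Hence $\eta=V_0'(\tau)/\varphi'(x)$ with $\varphi'>0$ and $V_0'\ne0$.

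Put $W(x,y)=V_0(t(y,x))$ and define $H$ as in the statement. Then $dF$ is a positive multiple of $dH$. The level sets of $F$ are connected, so $F=\Phi(H)$ for an increasing diffeomorphism $\Phi$ from an interval $E$ onto $(0,1)$.

For fixed $\tau$, each $y_j$ is a $\rho$-Lipschitz function of $x$. By the contraction principle, $\widehat F(\cdot,\tau)$ takes every value in $(0,1)$. So $\varphi(\R)-\sum_jV_0(\tau_j)=E$ for every $\tau$. This forces $E=\varphi(\R)=\R$.

Finally put $m=\varphi(x)-W(x,y)$. From $W_y=\varphi's$ and $W_x=-r(y,x)W_y$ we get
\[
m_x=\frac{\varphi'(x)}{1-r(x,y)r(y,x)}>0,\qquad m_y=-r(x,y)\,m_x .
\]
So $m$ is a smooth function of $t$ with positive derivative. It is onto because $x$ and $W$ vary independently. Hence $W(x,y)=V(m(y,x))$ for a smooth $V$. Differentiating in $y$ on the diagonal gives $V'(m(t,t))=r(t,t)$, so $0<|V'|<1$.
\end{proof}

Let $J=V(\R)$, an open interval. For each $x$, $W(x,\cdot)$ is a diffeomorphism onto $J$. Let $X$ be the value of a unit and $Y_1,\dots,Y_d$ those of its neighbors. By Lemmas~\ref{lem:eq}(c) and \ref{lem:branch}(b), $F(X\mid Y)$ and the $G(Y_j\mid X)$ are independent and uniform. So $H$ and the $W_j=W(X,Y_j)$ are independent. The variable $H$ has the smooth density $e^\ell=\Phi'$, and the $W_j$ share a continuous positive density $e^\psi$ on $J$. The log-density of $(X,Y)$ is therefore
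\begin{equation}\label{eq:star}
\ell(H)+\log\varphi'(x)+\sum_j\big[\psi(W(x,y_j))+\log|W_y(x,y_j)|\big].
\end{equation}

\begin{proposition}\label{prop:bethe}
If $\M$ and $\wt\M$ both satisfy \eqref{eq:bethe} and give $(X,Y)$ the same law, then $\wt F=F$.
\end{proposition}

\begin{proof}
By (U), it suffices to show that $\wt H$ is an increasing function of $H$.

\textbf{Step 1: the scale.} Let $\kappa=\wt W_y/W_y$, which is positive by Lemma~\ref{lem:branch}(c). By \eqref{eq:star}, $\ell(H)-\wt\ell(\wt H)$ is a sum of functions of $(x,y_j)$. Hence
\begin{equation}\label{eq:mixed}
\ell''(H)=\wt\ell''(\wt H)\,\kappa(x,y_k)\kappa(x,y_l)\qquad(k\ne l).
\end{equation}
Since $e^\ell$ is a density on $\R$, $\ell''$ is not identically zero. Let $I$ be a component of $\{\ell''\ne0\}$. On the open set $\Omega=\{H\in I\}$, the numbers $\kappa(x,y_k)$ all agree, because $d\ge3$. So they are locally constant in $y$.

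In the coordinates $w_j=W(x,y_j)$, the slice of $\Omega$ at $x$ is convex and symmetric. Its projection to any coordinate is an open interval $J_x\subseteq J$. It follows that
\[
\wt W=\kappa(x)W+\delta(x)\ \text{ when }W\in J_x,\qquad \wt H=\kappa(x)H+e(x)\ \text{ on }\Omega,
\]
where $\kappa$, $\delta$ and $e=\wt\varphi-\kappa\varphi-d\,\delta$ are smooth functions of $x$.

Put $n=|\ell''|^{-1/2}$ on $I$, and define $\wt n$ likewise. Then \eqref{eq:mixed} reads $\kappa(x)n(h)=\wt n(\kappa(x)h+e(x))$ on the open set of $(x,h)$ with $h\in I$ and $\varphi(x)-h\in dJ$. Differentiation gives
\[
\kappa'n=(\kappa'h+e')\,n',\qquad(\kappa'h+e')\,n''=0 .
\]
There are two possibilities.
\begin{enumerate}
\item[(i)] Some $h_0\in I$ has $n''(h_0)\ne0$. Then $\kappa'=e'=0$ on the interval $\mathcal X=\varphi^{-1}(h_0+dJ)$.
\item[(ii)] The function $n$ is affine. It would blow up at a finite endpoint of $I$, so $I=\R$. Being positive, $n$ is constant. Then $H$ is Gaussian and $\kappa'=0$. Choose any $h_0$ and define $\mathcal X$ as in (i).
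\end{enumerate}
In both cases $\kappa$ is constant on $\mathcal X$. Dividing $\wt\varphi,\wt m,\wt W,\wt H$ by this constant preserves the form \eqref{eq:normal}. So we may take $\kappa=1$ on $\mathcal X$.

\textbf{Step 2: the shifts.} Let $x\in\mathcal X$ and $w_0=(\varphi(x)-h_0)/d\in J$. The point $(w,2w_0-w,w_0,\dots,w_0)$ lies in the slice whenever its coordinates lie in $J$. So $J_x$ contains the largest subinterval of $J$ that is symmetric about $w_0$.

If $J\ne\R$, this subinterval reaches a finite endpoint of $J$. As $W$ tends to that endpoint, $y\to\pm\infty$, and $\wt W$ tends to the corresponding endpoint of $\wt J$. Thus $\delta(x)$ equals $\inf\wt J-\inf J$ or $\sup\wt J-\sup J$. By continuity, $\delta$ is constant on $\mathcal X$. If $J=\R$, then $\mathcal X=J_x=\R$.

On the slice at $x\in\mathcal X$, the function $\ell(h)-\wt\ell(h+e(x))$ is affine in $h$. Its slope $\gamma(x)=\ell'(h_0)-\wt\ell'(h_0+e(x))$ satisfies $\gamma'=-\ell''(h_0)e'$. Equality of the densities \eqref{eq:star} now shows that
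\begin{equation}\label{eq:psi}
\psi(w)-\wt\psi(w+\delta(x))-\gamma(x)w\quad\text{is constant in }w\in J_x .
\end{equation}
If $\delta$ is constant on $\mathcal X$, then so is $\gamma$, because $J_x$ and $J_{x'}$ overlap for nearby $x,x'$. Then $e$ is constant too, and we go to Step 3.

If $\delta$ is not constant, then $J=\R$. By \eqref{eq:psi}, $\wt\psi(w+t)-\wt\psi(w)$ is affine in $w$ for all small $t$. So the distributional second derivative of $\wt\psi$ is constant. It is nonzero, since $e^{\wt\psi}$ is a density on $\R$. Thus $\wt W_j$ and $W_j$ are Gaussian, and $\gamma$ and $e$ are not constant. We are then in case (ii), so $H$ and $\wt H$ are Gaussian as well.

The monotone function $V$ maps the Gaussian variable $m(X,Y_1)=H+\sum_{j\ge2}W_j$ to a variable with the law of $W_1$. Hence $V$ is affine, and so is $\wt V$. Both $\varphi(X)$ and $\wt\varphi(X)$ are Gaussian, so $\wt\varphi$ is an increasing affine function of $\varphi$. The messages $m(X,Y_1)$ and $m(Y_1,X)$ are independent and identically distributed. By \eqref{eq:normal}, $\varphi(X)$ and $\varphi(Y_1)$ therefore have correlation $2V'/(1+V'^2)$. This determines $V'\in(-1,1)$, so $\wt V'=V'$. Solving the linear equations \eqref{eq:normal} shows that $\wt H$ is an increasing affine function of $H$, as required.

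\textbf{Step 3: from a strip to the plane.} Suppose that $\delta$ and $e$ are constant on $\mathcal X$. Then so is $\wt\varphi-\varphi$. Put $\xi=m(x,y)$ and $\zeta=m(y,x)$, so that
\begin{equation}\label{eq:dyad}
\varphi(x)=\xi+V(\zeta),\qquad\varphi(y)=\zeta+V(\xi).
\end{equation}
Since $|V'|<1$, this system has a unique solution, and $(\xi,\zeta)\in\R^2$ are global coordinates on the plane.

Each point $(x,y_1)$ of the strip $\xi\in h_0+(d-1)J$, $\zeta\in\R$, extends to a point with $H=h_0$. So on this strip $\wt W=W+\delta$ and $\wt\xi=\xi+c$ for a constant $c$. The first equality says $\wt V(\wt\zeta)=V(\zeta)+\delta$, so $\wt\zeta=\vartheta(\zeta)$ for a smooth $\vartheta$. With $\chi=\wt\varphi\circ\varphi^{-1}$, the second equation of \eqref{eq:dyad} gives
\[
\chi(\zeta+V(\xi))=\vartheta(\zeta)+\wt V(\xi+c)\qquad\text{on the strip.}
\]
The mixed derivative yields $\chi''=0$ on all of $\R$. The slope of $\chi$ is one, because $\wt\varphi-\varphi$ is constant on $\mathcal X$. So $\vartheta(\zeta)-\zeta$ is constant. At a point of the strip with $x=y$, this constant is seen to be $c$.

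We conclude that $\wt V(\zeta+c)=V(\zeta)+\delta$ and $\wt\varphi=\varphi+c+\delta$ on $\R$. Therefore $(\xi+c,\zeta+c)$ solves the system \eqref{eq:dyad} of $\wt\M$ at every point of the plane. By uniqueness, $\wt W=W+\delta$ everywhere, and $\wt H-H$ is constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathcal C$ consist of the center of the ball and one neighbor, so that $T$ lies in the ball. If either model is active around $\mathcal C$, apply Theorem~\ref{thm:active}(a) with that model as $\M$. Otherwise both satisfy \eqref{eq:bethe}, and Proposition~\ref{prop:bethe} applies.
\end{proof}

\subsection{Finite Skeletons and a Single Snapshot}

An RCM is a template for all finite skeletons. At that level, its observational laws determine its interventional laws.

\begin{corollary}
If two homogeneous models satisfying A\ref{a:ind}--A\ref{a:mono} have the same observational law on every finite skeleton, then they have the same kernels for all degrees. Hence they have the same interventional laws on every skeleton.
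\end{corollary}

\begin{proof}
By Lemma~\ref{lem:eq}(a), the law on the $d$-regular tree is the local limit of the laws on its finite balls. So Theorem~\ref{thm:main} covers $d\ge3$. Degree zero is trivial.

For $d=2$, subdivide one edge of the complete graph on four units. For $d=1$, also attach a leaf to the new unit. In each skeleton one unit $v$ has degree $d$ and the rest have degree three. By Lemma~\ref{lem:eq}(c), we may take $\epsilon_w=F^w(X_w\mid X_{N(w)})$. For $w\ne v$ these are known functions of $X$, and they serve as instruments, as residuals do in \citet{hausman83}. The vector $Y(t)$ in \eqref{eq:oneunit} is a known function of them and has a positive density. So \eqref{eq:oneunit} determines the continuous function $F^v$.
\end{proof}

In practice only one network is observed, and only once. Fix $d\ge3$. Let $\mathcal F$ be a family of symmetric kernels for degree $d$ that satisfy A\ref{a:stable} and A\ref{a:mono} with a common $\rho$ and common moment bounds. Suppose that $\mathcal F$ is compact under locally uniform convergence. It may be infinite-dimensional.

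\begin{theorem}\label{thm:snapshot}
Let a homogeneous model satisfy A\ref{a:ind} and A\ref{a:stable}, with kernel $F\in\mathcal F$ for degree $d$. Let $s_n$ be finite skeletons of uniformly bounded degree. Suppose that $s_n$ contains $N_n\to\infty$ disjoint balls of radius $R_n\to\infty$ that have no cycles and consist of units of degree $d$. Then there is an estimator, computed from $s_n$ and one equilibrium on $s_n$, that converges to $F$ locally uniformly in probability.
\end{theorem}

Random $d$-regular graphs satisfy the condition with probability tending to one. So do configuration models with bounded degrees in which degree $d$ has positive limiting frequency. Outside the chosen balls the network may be arbitrarily clustered.

\begin{proof}
For $F'\in\mathcal F$, let $P_{F'}$ be the equilibrium law on a ball of radius five in the $d$-regular tree. If kernels converge in $\mathcal F$, so do their quantile functions, and hence the iterates of the corresponding quantile mechanisms. The error in Lemma~\ref{lem:eq}(a) is uniform on $\mathcal F$, so $F'\mapsto P_{F'}$ is weakly continuous. It is injective by Theorem~\ref{thm:main}. By compactness, its inverse is continuous.

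Identify each chosen ball with a ball of the tree. Let $\widehat P_n$ be the empirical law of the values within distance five of the $N_n$ centers. The iterates $X^{R_n-5}$ at these units depend only on noise inside the respective ball. They are therefore independent across balls and distributed as on the tree. They differ from the equilibrium by $O(\theta^{R_n})$ in mean, both on $s_n$ and on the tree. Hence $\widehat P_n\to P_F$ in probability in the bounded Lipschitz metric.

Let $\widehat F_n$ be a measurable minimizer over $\mathcal F$ of the distance from $P_{F'}$ to $\widehat P_n$. By the triangle inequality, $P_{\widehat F_n}\to P_F$ in probability. So $\widehat F_n\to F$ in probability.
\end{proof}

\subsection{Limits of Identification}

Some condition on the skeleton is necessary, and the exception in Theorem~\ref{thm:active}(b) does occur.

\begin{proposition}
\leavevmode
\begin{enumerate}
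\item[(a)] On a complete graph with $n\ge2$ units, every homogeneous model satisfying A\ref{a:ind}--A\ref{a:mono} has the same law as a continuum of such models with different kernels.
\item[(b)] For every degree bound $\Delta$, there are two models for users and posts that satisfy A\ref{a:ind}--A\ref{a:mono}, have opposite directions of influence, and have the same law on every bipartite skeleton of degree at most $\Delta$. Both are active around every $\mathcal C$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) We adapt the measure-preserving construction of \citet{hyvarinen99}. Take a nonzero smooth divergence-free vector field with compact support in $\{0<u_1<\dots<u_n<1\}$. Extend it to the cube equivariantly under permutations, and let $\Psi_t$ be its flow. Compose the map $x\mapsto(F^v(x_v\mid x_{N(v)}))_v$ with $\Psi_t$. The result is equivariant, has the same Jacobian determinant, and is unchanged outside a compact set. For small $t$, its components are therefore copies of one symmetric kernel, whose quantile mechanism satisfies A\ref{a:stable} and A\ref{a:mono} with a slightly larger $\rho$. The law is unchanged by Lemma~\ref{lem:eq}(c).

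(b) Let $\tau_v$ be uniform on $\{1,2\}$ and $Z_v$ standard normal, all independent. For $0<|\beta|<1/(2\Delta)$, let
\[
X_v=\pm\beta\tau_v\sum_{j\in N(v)}X_j+\sqrt{\tau_v}\,Z_v ,
\]
with $+$ for users and $-$ for posts. A\ref{a:ind}--A\ref{a:mono} hold. The signed adjacency matrix $\Gamma$ is antisymmetric. So on a finite skeleton, given $\tau=\operatorname{diag}(\tau_v)$, the equilibrium is centered Gaussian with precision matrix
\[
(I-\beta\tau\Gamma)^{\top}\tau^{-1}(I-\beta\tau\Gamma)=\tau^{-1}+\beta^2\Gamma^{\top}\tau\Gamma .
\]
This is unchanged when $\beta$ is replaced by $-\beta$. Infinite skeletons follow by taking limits. Finally, $-\Phi_s/\Phi_x=\pm\beta\,\E[\tau_v\mid x,s]$, where the posterior odds of $\tau_v=2$ under the kernel are proportional to $\exp(x^2/4-\beta^2s^2/2)$. This depends on $s$, so Lemma~\ref{lem:active} gives activity.
\end{proof}

\section{Conclusion}

Mutual influence leaves no $\sigma$-separation in a connected network, yet the equilibrium distribution can determine the influence completely. For shared, smooth, stable and monotone mechanisms this holds without exception on regular trees of degree at least three, and one large sparse network suffices for consistent estimation. The result concerns interventional laws. It does not determine unit-level counterfactuals, which depend on more than the kernels.

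Several questions remain open. We give no rate of convergence. Our arguments do not decide the regular tree of degree two, or skeletons such as lattices that have no tree-like units. Discrete attributes, several interacting attributes per entity, and latent homophily would each need further ideas.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:eq}]
(a) Let $M_n$ be the maximum of $|f^w(0,\epsilon_w)|$ over the units within distance $n$ of $v$. By induction, $|X_v^{n+1}-X_v^n|\le\rho^nM_n$. If $\Delta$ bounds the degrees, then
\[
\E M_n\le(\Delta+1)^{n/p}\sup_w\|f^w(0,\epsilon_w)\|_p
\]
for every $p$. A large $p$ gives convergence and the stated bound.

By the Borel--Cantelli lemma, $M_n$ almost surely grows subexponentially, and then so does the solution. It is the only solution of subexponential growth, since the difference of two solutions at $v$ is at most $\rho^n$ times their largest difference within distance $n$. On the same event, this holds for all interventions on finitely many units simultaneously. The same comparison shows that the solution under $\Do(X_v=t)$ is $1$-Lipschitz in $t$ in every coordinate.

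(b) The function $Y$ depends only on $(\epsilon_w)_{w\ne v}$. By uniqueness, $X_v$ is the fixed point of the contraction $t\mapsto f^v(Y(t),\epsilon_v)$. So $X_v\le t$ if and only if $f^v(Y(t),\epsilon_v)\le t$. This gives \eqref{eq:oneunit}.

(c) The whole equilibrium is a function of $X_v$ and $(\epsilon_w)_{w\ne v}$ that does not involve $f^v$. By (b), its law is unchanged if $f^v$ is replaced by another contractive mechanism with the same kernel. One such mechanism is the quantile function of $F^v$ with uniform noise, whose derivative in $y_j$ is $B_j$.

On a finite skeleton, make this replacement at one unit after another. On an infinite skeleton, first set the units outside a large ball to zero, and pass to the limit using (a). The argument applies equally after an intervention. With quantile mechanisms, $F^v(X_v\mid X_{N(v)})$ is the noise of $v$, so these variables are independent and uniform.

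On a skeleton with $n$ units, $x\mapsto(F^v(x_v\mid x_{N(v)}))_v$ is a bijection from $\R^n$ to $(0,1)^n$, by the contraction principle. Its Jacobian matrix has a positive diagonal and is strictly diagonally dominant, so its determinant is positive. A change of variables gives the density.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:branch}]
(a) Let $Y(x)$ be the values of the neighbors of $a$ other than $b$ under $\Do(X_a=x)$. They do not depend on $x_b$. By \eqref{eq:oneunit}, $G(x\mid y)=\E F^a(x\mid y,Y(x))$.

Use quantile mechanisms. The difference quotients of the solution between $x$ and $x'$ are bounded by one. They solve a linear system whose coefficients are averages of the $B_j$, are continuous in $(x,x')$, and have absolute row sums at most $\rho$. Its Neumann series converges uniformly. So $Y$ is $C^1$ with $|Y_j'|\le1$. Since $F^a_x$ is bounded, dominated convergence shows that $G$ is $C^1$ with
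\begin{equation}\label{eq:Gder}
G_x=\E\Big[F^a_x+\sum_{j\ne b}F^a_jY_j'(x)\Big],\qquad G_y=\E\big[F^a_b\big].
\end{equation}
The first integrand is bounded and is at least $F^a_x(1-\rho+|B_b|)$. Also $|B_b|\le\rho(1-\rho+|B_b|)$. All claims in (a) follow.

(b) In equilibrium, $X_a$ is a $\rho$-Lipschitz function of $X_b$ that depends only on the noise in the branch. This is a mechanism with kernel $G$, and its noise is independent of all other noise. Apply Lemma~\ref{lem:eq}(c).

(c) Replace both branches by single units with quantile mechanisms and independent uniform noises $U_a,U_b$. If both influences are positive, then $X_a$ and $X_b$ are strictly increasing in both noises. Condition on $U_a$ and apply Chebyshev's covariance inequality to each term of the law of total covariance. This shows that the covariance is positive. If both influences are negative, apply the same argument to $(X_a,-X_b)$ as a function of $(U_a,1-U_b)$.
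\end{proof}

\end{document}
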